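\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\rm T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sh}{\operatorname{sh}}

\title{Exact Reconstruction and the Precision Threshold\\ of Collaborative Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative data analysis, each user reduces its records with a secret map, typically the principal component analysis (PCA) of its own data, and sends the result to an analyst.
The secrecy of the map and the loss of dimensions are regarded as two layers of privacy protection.
This paper shows that, for data on a grid, both layers fail at one threshold of numerical precision.
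Let $n$ random records have $m$ features of $\ell$ bits, and let $k$ principal components be released with $b$ bits each.
Assume a nondegenerate population and a polynomially large $n$.
If $kb\ge(1+\gamma)m\ell+O(\gamma^{-1}m\log n)$, the analyst alone recovers every record exactly, up to the order and signs of the features, even when $k=1$.
With $O(m^2(\ell+\log n))$ bits per record, it recovers all pairwise distances in polynomial time.
Conversely, for smooth populations with $\log n=o(\ell)$, a release with $kb\le(1-\alpha)m\ell$ can leave even a colluding analyst no better at reconstruction than an observer of $k+o(m)$ linear features of continuous data.
The main tool is a Diophantine bound, with the optimal exponent, for the principal subspace of a random integer dataset.
\end{abstract}

\section{Introduction}
\subsection{Background}
Collaborative data analysis \cite{IS} lets several institutions train one model after a single upload.
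Each institution applies its own dimensionality reduction to its records and keeps the map to itself.
An analyst aligns the reduced records and analyzes them together.
\par
The privacy of this method was examined by Imakura, Bogdanova, Yamazoe, Omote and Sakurai \cite{source}, who describe a double privacy layer.
The first layer is that the map is secret and depends on the private data, so an analyst who sees only its outputs cannot invert it \cite[Theorem~2]{source}.
The second layer is that the map reduces the dimension, so the exact data cannot be recovered even if the map is stolen \cite[Theorem~4]{source}.
The first statement is still the basic guarantee against a non-colluding analyst in recent work \cite{ODC}.
\par
Both arguments treat records as arbitrary real vectors.
Counts, scores, pixels and fixed-point measurements, however, lie on a grid, and a map of rank one can be injective on a grid.
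Whether this helps an analyst who does not know the map is less clear, because the map is an algebraic function of the very data that it hides.

\subsection{Main purposes and contributions}
Our purpose is to determine when the two layers hold for the standard choice of map, namely local PCA followed by a secret rotation.
We find that the deciding comparison is between the number $kb$ of released bits per record and the number $m\ell$ of bits in a record.
Under the assumptions of Section~\ref{sec:model}, we obtain the following results.
\begin{itemize}
\item If $kb\ge(1+\gamma)m\ell+O(\gamma^{-1}m\log n)$, the analyst reconstructs the whole dataset exactly, up to the order and signs of the features (Theorem~\ref{thm:attack}).
It needs no collusion, anchor data, known records or knowledge of the population.
\item If $kb\ge Cm^2(\ell+\log n)$, the analyst recovers the dataset up to an isometry in polynomial time (Theorem~\ref{thm:poly}).
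\item If $kb\le(1-\alpha)m\ell$ and $\log n=o(\ell)$, the second layer holds against every reconstruction attack, at the cost of $o(m)$ dimensions (Theorem~\ref{thm:safe}).
Hence the constant in the threshold $kb=m\ell$ is sharp.
\end{itemize}
Both sides of the threshold follow from Theorem~\ref{thm:dio}.
It states that short integer vectors stay about as far from the kernel of the PCA map as they would from a uniformly random subspace.

\subsection{Related Work}
Classical attacks on secret linear maps use known records or a sample from the population \cite{LGK}.
For collaborative data analysis, Nosaka et al.\ \cite{NAA} show exact recovery under collusion when the dimension is not reduced, and Suetake et al.\ \cite{kernel} evaluate approximate reconstruction experimentally.
A sharp transition for reconstruction under differential privacy is proved in \cite{CBM}.
To our knowledge, exact recovery from a secret PCA map of reduced rank has not been established before.
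\par
Recovering an integer vector from one precise measurement with \emph{known random} coefficients goes back to Lagarias and Odlyzko \cite{LO}; see also Gamarnik and Zadik \cite{GZ}.
The closest work to ours treats \emph{unknown random} coefficients modulo an integer.
This is the hidden subset sum problem of Nguyen and Stern \cite{NS}, studied further in \cite{CG,NW} and applied to federated learning in \cite{Li,Yu}.
We use their idea of first finding the integer relations among the records.
The heuristic bound of Notarnicola and Wiese \cite{NW} has, for $n\gg m$, a leading term corresponding to $kb=m\ell$.
These analyses rely on coefficients drawn independently of the hidden integers.
A PCA subspace has no randomness of its own, and this is the difficulty that we have to overcome.
\par
The absence of arithmetic structure in eigenvectors is known for symmetric matrices with independent entries \cite{NTV,CJMS}.
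We need a bound for all short integer vectors at once, with the right exponent, for covariance matrices of dependent features.
Our proof borrows three ideas.
We fix a minor and vary its border as in Tao and Vu \cite{TV}, compare two concentration probabilities in the spirit of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, and derive shift invariance of a random walk from entropy as in \cite{KV,BDKY}.
Section~\ref{sec:poly} also uses the Krylov determinant familiar from controllability \cite{Godsil} and a sieve in the manner of Gallagher \cite{Gallagher}.

\section{Collaborative data analysis}\label{sec:model}
\subsection{Distributed data on a grid}
All our statements concern one user, so we omit the index of the user.
Let $m,q\ge2$ be integers and put $\ell=\log q$, with logarithms to base $2$.
The private dataset is
\[
X=[x_1,\dots,x_n]\T\in\{-q,\dots,q\}^{n\times m},
\]
and its rows are drawn independently from a population $\mu$.
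\par
Let $\sigma\ge1$ be an integer and let $\kappa>0$.
We call $\mu$ \emph{$(\sigma,\kappa)$-spread} if
\begin{equation}\label{eq:spread}
\sum_{a\in\ZZ^m}\min\{\mu(a),\mu(a+u),\mu(a+v),\mu(a+u+v)\}\ge\kappa
\end{equation}
for all $u=se_i$ and $v=te_j$ with $1\le i\le j\le m$ and integers $1\le s,t\le\sigma$.
This allows strongly dependent features.
For example, any bounded integer vector plus an independent uniform vector in $\{-1,0,1\}^m$ is $(1,1/3)$-spread, because the left side of \eqref{eq:spread} is concave in $\mu$.
\par
We call $\mu$ \emph{$\sigma$-smooth} if $\tv(x+e_j,x)\le1/(8\sigma)$ for $x\sim\mu$ and all $j$, where $\tv$ is the total variation distance.
Such a population is $(\sigma,1/2)$-spread, since the left side of \eqref{eq:spread} is then at least $1-\frac18-\frac18-\frac14$.
\par
Unless stated otherwise, we assume that $\mu$ is $(\sigma,\kappa)$-spread and that
\begin{equation}\label{eq:n}
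n\ge K^{C_0},\qquad K=\frac{mq\ell}{\sigma\kappa},
\end{equation}
where $C_0$ is a sufficiently large absolute constant.
For the uniform population with $q\ge4$, we may take $\sigma=\lfloor q/4\rfloor$, so $K=O(m\ell)$.

\subsection{Outline of the collaborative data analysis}
Let $J=I-\mathbf{1}\mathbf{1}\T/n$ for centered PCA and $J=I$ for the truncated singular value decomposition, and put $S=X\T JX$.
Fix $1\le k<m$.
A \emph{PCA map} of $X$ is a matrix $F\in\RR^{m\times k}$ whose columns form an orthonormal basis of an invariant subspace for the $k$ largest eigenvalues of $S$.
The basis is arbitrary, so this includes the secret rotation described in \cite{ODC}.
\par
The user sends $XF$, its labels, and the image of a common anchor dataset to the analyst.
The analyst aligns the users through the anchor images and trains a model.
Only finitely many digits can be sent.
For an integer $b\ge1$, we call $\widetilde X\in\RR^{n\times k}$ a \emph{$b$-bit representation} if
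\[
\max_{i,j}|(\widetilde X-XF)_{ij}|\le q2^{-b}.
\]
In our attacks, the errors within this bound may be arbitrary.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and all implied constants are absolute.
For a symmetric $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, let $\gap(M)=\lambda_k-\lambda_{k+1}$.
Let $P_M$ be the orthogonal projector onto a leading $k$-dimensional invariant subspace, with ties broken by a fixed rule.
\par
We put $\omega=n^{1/100}$, and \emph{with high probability} means with probability $1-O(1/\omega)$.
Since $\sigma\le q$, we have $K\ge2$.
Thus, if $C_0$ is large enough, each of the finitely many quantities of size $(K\log n)^{O(1)}$ that occur below is at most $\omega$.
We use this without comment.

\section{Arithmetic analysis of the principal subspace}
Two records have almost the same representation exactly when their difference $w\in\ZZ^m$ makes $\|P_Sw\|$ small.
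We need a lower bound at the relative scale $q^{-m/k}$, which can be far finer than the relative spacing of the entries of $S$.
We reach this scale by a recursion.
A perturbation of $S$ of the form $wa\T+aw\T$ can keep $w$ near the kernel only if $a$ is also near the kernel.
This bounds the number of such vectors at one scale by their number at a coarser scale.

\subsection{Smoothing of the covariance matrix}
Let $\mathcal L$ be the lattice generated by the $d=m(m+1)/2$ matrices $E_{ij}=e_ie_j\T+e_je_i\T$, $i\le j$.
Put
\[
L=q^2n^{0.45},\qquad A=q^2n^2,\qquad
\mathcal G=\{M:\|M\|\le A,\ \gap(M)\ge q^2\}.
\]
Let $N\in\mathcal L$ be independent of $X$, with $\Pr[N=\Delta]$ proportional to $\exp(-\|\Delta\|_{\rm F}/L)$.
For $\Delta\in\mathcal L$ and every function $\Phi\ge0$, the triangle inequality gives
\begin{equation}\label{eq:shift}
\EE\,\Phi(S+N)\le e^{\|\Delta\|_{\rm F}/L}\,\EE\,\Phi(S+N+\Delta).
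\end{equation}

\begin{lemma}\label{lem:smooth}
With high probability $S+N\in\mathcal G$.
Moreover, $\tv(S,S+N)=O(1/\omega)$.
\end{lemma}
\begin{proof}
Let $U$ be uniform on $\{\sum t_{ij}E_{ij}:0\le t_{ij}<1\}$, so $\|U\|_{\rm F}\le2m\le L$.
Let $N'$ be a real symmetric matrix with density proportional to $\exp(-\|\cdot\|_{\rm F}/L)$.
The density of $N+U$ is at most $e^2$ times that of $N'$.
Since $\EE\|N'\|_{\rm F}=dL$, we get $\EE\|N\|_{\rm F}\le\omega L$.
As $\|S\|\le nmq^2$, it follows that $\|S+N\|\le A$ with high probability.
\par
Fix $S$ and let $\nu$ be the law of $S+N'$.
For $s\ge0$, the map $M\mapsto M+sP_M$ sends $\{0<\gap\le h\}$ bijectively to $\{s<\gap\le s+h\}$.
In spectral coordinates, Lebesgue measure has density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)$, and the map does not decrease this product.
It moves $M$ by $s\sqrt k$ in the Frobenius norm.
Hence
\[
\nu(\gap\le h)\le e\,\nu(s<\gap\le s+h)\qquad(0\le s\le L/\sqrt m).
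\]
Summing over $s=0,h,2h,\dots$ in this range gives $\nu(\gap\le h)\le e\sqrt m\,h/L$.
Adding $U$ changes the gap by at most $4m$, so
$\Pr[\gap(S+N)<q^2]\le e^3\sqrt m(q^2+4m)/L\le1/\omega$.
\par
For the second claim, put $\tau(a)=(a,aa\T)$ and $T_n=\sum_{i\le n}\tau(x_i)$.
The function $\sh(y)=\tv(T_n+y,T_n)$ is even and subadditive.
Take a further independent record $x_{n+1}$ and put $\phi(a)=\tv(T_n+\tau(a),T_{n+1})$.
The entropy of $T_{n+1}$ is $O(m^2\log(nq))$.
By independence, it is at least the sum of the $n+1$ equal mutual informations $I(x_i;T_{n+1})$.
Pinsker's inequality therefore gives
\[
\eta:=\sum_a\mu(a)\phi(a)=O\big(m\sqrt{\log(nq)/n}\big).
\]
We have $\sh(\tau(a)-\tau(a'))\le\phi(a)+\phi(a')$.
For $u,v$ as in \eqref{eq:spread},
\[
\tau(a)-\tau(a+u)-\tau(a+v)+\tau(a+u+v)=(0,stE_{ij}).
\]
Thus $\sh(0,stE_{ij})$ is at most the sum of $\phi$ over these four points.
Multiplying by the minimum in \eqref{eq:spread} and summing over $a$ gives $\sh(0,stE_{ij})\le4\eta/\kappa$.
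Every integer $h$ is a signed sum of at most $2+|h|/\sigma^2$ such products $st$.
Hence, for $\Delta\in\mathcal L$,
\[
\sh(0,\Delta)\le4d\eta\kappa^{-1}(2+\|\Delta\|_{\rm F}/\sigma^2)
\le\omega n^{-1/2}(1+\|\Delta\|_{\rm F}/q^2).
\]
The matrix $S$ is a function of $T_n$, and adding $(0,\Delta)$ to $T_n$ adds $\Delta$ to $S$.
Averaging over $\Delta=N$ finishes the proof.
\end{proof}

\subsection{Concentration functions}
For a power of two $H\ge1$, let $\xi_H=a-a'$, where $a$ and $a'$ are independent and uniform on $\{0,\dots,H-1\}^m$.
For a fixed symmetric matrix $M$, define
\[
Q_M(H,\delta)=\sup_{c}\Pr[\|P_M\xi_H-c\|\le\delta],\qquad
p_M(H,\delta)=\Pr[\xi_H\ne0,\ \|P_M\xi_H\|\le\delta],
\]
where $c$ runs over the range of $P_M$.
We omit $M$ when it is clear.

\begin{lemma}\label{lem:Q}
Let $\delta>0$ and $t\ge1$, and let $T\ge1$ be a power of two.
\begin{itemize}
\item[(a)] $Q(H,t\delta)\le(3t)^kQ(H,\delta)$.
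\item[(b)] $Q(TH,\delta)\le Q(H,\delta)$. If $\delta\le H$, then also $Q(TH,\delta)\le(6m/T)^kQ(H,\delta)$.
\item[(c)] $Q(H,\delta)\le(5m)^k(p(H,\delta)+H^{-m})$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $P=P_M$.
Part (a) follows by covering a $k$-dimensional ball with smaller balls.
\par
For (b), $\xi_{TH}$ has the law of $\xi_H+H\xi_T$ with independent terms.
Conditioning on $\xi_T$ gives the first claim.
If $\delta\le H$, the conditional probability vanishes unless $\|P\xi_T-c/H\|\le2\sqrt m$.
To bound the probability of this event, write $\xi_T=a-a'$, fix $a'$, and add to $a$ a uniform vector in $[0,1)^m$.
The sum is uniform on $[0,T)^m$, and its projection must lie in a fixed ball of radius $3\sqrt m$, of volume at most $(6\sqrt m)^k$.
By the Cauchy--Binet formula, an orthonormal basis of the range of $P$ has a $k\times k$ minor of absolute value at least $m^{-k/2}$.
So the projection has density at most $(\sqrt m/T)^k$, which proves (b).
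\par
For (c), partition the range of $P$ into cubes of side $\delta/\sqrt k$, indexed by $\ZZ^k$.
Write $\xi_H=a-a'$, and let $\pi_i$ be the probability that $Pa$ lies in cube $i$.
If $\|P\xi_H-c\|\le\delta$, the difference of the indices of $Pa$ and $Pa'$ lies in a fixed set of at most $(2\sqrt k+3)^k\le(5m)^k$ elements.
For each difference $j$, we have $\sum_i\pi_i\pi_{i+j}\le\sum_i\pi_i^2\le p(H,\delta)+H^{-m}$.
\end{proof}

\subsection{Theoretical evaluation for the principal subspace}
The next lemma turns a condition on eigenvectors into a linear condition.

\begin{lemma}\label{lem:linear}
Let $M,M'\in\mathcal G$ satisfy $M'-M=wa\T+aw\T$ with $w\ne0$.
If $\|P_Mw\|\le t$ and $\|P_{M'}w\|\le t$, then $\|P_Ma\|\le9n^4q^2t/\|w\|^2$.
\end{lemma}
\begin{proof}
Put $u=w/\|w\|$, $\epsilon=t/\|w\|$, $\Pi=I-uu\T$, $P=P_M$ and $P'=P_{M'}$.
Let
\[
M_0=\Pi M\Pi-Auu\T=\Pi M'\Pi-Auu\T,\qquad P_0=P_{M_0}.
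\]
Since $M-M_0=uu\T M+\Pi Muu\T+Auu\T$ and $MP=PM$, we have $\|(M-M_0)P\|\le3A\epsilon$.
Cauchy interlacing and $\|M\|\le A$ give $\lambda_{k+1}(M_0)\le\lambda_{k+1}(M)$.
\par
We now use the Davis--Kahan argument.
The matrix $Z=(I-P_0)P$ satisfies $ZM-M_0Z=(I-P_0)(M-M_0)P$.
If $Z\ne0$, its leading left and right singular vectors $y$ and $v$ lie in the ranges of $I-P_0$ and $P$, so
\[
3A\epsilon\ge y\T(ZM-M_0Z)v=\|Z\|(v\T Mv-y\T M_0y)\ge\|Z\|q^2.
\]
The ranks of $P$ and $P_0$ agree, so $\|P-P_0\|=\|Z\|$.
The same bound holds for $P'$, and therefore $\|P-P'\|\le6A\epsilon/q^2$.
\par
Finally, $(M'-M)u=\|w\|a+(a\T u)w$.
Taking the inner product with $u$ gives $\|w\|\,|a\T u|\le A$.
Applying $P$ gives
\[
\|w\|\,\|Pa\|\le\|PMu\|+\|P'M'u\|+A\|P-P'\|+A\epsilon
\le3A\epsilon+6A^2\epsilon/q^2\le9n^4q^2\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $M=S+N$.
Fix a power of two $H$ and numbers $0<\delta\le H$ and $n^{3.6}\le D\le n^{3.9}q^2/H^2$.
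Outside an event of probability at most $\omega^{-2}$, the condition $M\in\mathcal G$ implies
\[
p_M(H,\delta/D)\le(n^{3.6}/D)^k\,\big(p_M(H,\delta)+H^{-m}\big).
\]
\end{lemma}
\begin{proof}
Fix $w\ne0$ in the support of $\xi_H$, and put $r=\sqrt mH/\|w\|\ge1$.
Let $T$ be the largest power of two with $2\sqrt m\|w\|TH\le L$.
The bounds on $D$ imply $2mH^2\le L$, so $T\ge1$.
We have
\[
T\ge\frac{rL}{4mH^2},\qquad
\delta':=\frac{9n^4q^2\delta}{D\|w\|^2}=\frac{9n^4q^2r^2\delta}{mH^2D}\ge\delta.
\]
Define
\[
\Phi(M)=\frac{\mathbf 1\{M\in\mathcal G,\ \|P_Mw\|\le\delta/D\}}{Q_M(TH,\delta')}.
\]
We claim that $\EE\,\Phi(M)\le e$.
For $a$ in the support of $\xi_{TH}$, the matrix $\Delta_a=wa\T+aw\T$ lies in $\mathcal L$ and satisfies $\|\Delta_a\|_{\rm F}\le L$.
By \eqref{eq:shift}, it suffices to show that, for every fixed $M$, the mean of $\Phi(M+\Delta_a)$ over $a=\xi_{TH}$ is at most $1$.
Let $\mathcal A=\{a:\Phi(M+\Delta_a)>0\}$.
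For $a_0,a\in\mathcal A$, Lemma~\ref{lem:linear} gives $\|P_{M+\Delta_{a_0}}(a-a_0)\|\le\delta'$.
Hence, for every $a_0\in\mathcal A$,
\[
\Pr[\xi_{TH}\in\mathcal A]\le Q_{M+\Delta_{a_0}}(TH,\delta')=1/\Phi(M+\Delta_{a_0}).
\]
This proves the claim.
\par
Parts (a) and (b) of Lemma~\ref{lem:Q} give
\[
Q_M(TH,\delta')\le\Big(\frac{3\delta'}{\delta}\cdot\frac{6m}{T}\Big)^kQ_M(H,\delta)
\le\Big(\frac{648\,mr\,n^{3.55}}{D}\Big)^kQ_M(H,\delta).
\]
Together with part (c) and the claim, this yields
\begin{equation}\label{eq:onew}
\EE\,\frac{\mathbf 1\{M\in\mathcal G,\ \|P_Mw\|\le\delta/D\}}{p_M(H,\delta)+H^{-m}}
\le e\Big(\frac{3240\,m^2r\,n^{3.55}}{D}\Big)^k.
\end{equation}
Now let $w=\xi_H$ be random.
Each value has probability at most $H^{-m}$, so $\Pr[w\ne0,\ r\ge3\sqrt m\,y]\le y^{-m}$ for $y\ge1$.
Since $k<m$, integration gives $\EE[r^k\mathbf 1\{w\ne0\}]\le m(3\sqrt m)^k$.
Averaging \eqref{eq:onew} therefore gives
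\[
\EE\,\frac{\mathbf 1\{M\in\mathcal G\}\,p_M(H,\delta/D)}{p_M(H,\delta)+H^{-m}}\le(\omega n^{3.55}/D)^k,
\]
and Markov's inequality completes the proof.
\end{proof}

Iterating Lemma~\ref{lem:step} leads to the main result of this section.

\begin{theorem}\label{thm:dio}
There is an absolute constant $C_1$ with the following property.
Fix $0<\gamma\le1$ and $1\le R\le qn^{1/10}$.
With high probability, $\gap(S)\ge q^2$ and
\begin{equation}\label{eq:dio}
\|P_Sw\|>R\,\big(R^{1+\gamma}n^{C_1/\gamma}\big)^{-m/k}
\qquad\text{for all }w\in\ZZ^m\text{ with }0<\|w\|\le R.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:smooth}, we may replace $S$ by $M=S+N$ and work on the event $M\in\mathcal G$.
Let $H$ be the least power of two with $H\ge2\sqrt mR$, so $H\le\omega R$.
For integers $0\le s\le\log H$, put $H_s=2^{-s}H$ and $D_s=4^s\omega n^{3.6}$.
The pair $(H_s,D_s)$ satisfies the conditions of Lemma~\ref{lem:step}.
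For fixed $\delta\le H_s$, applying that lemma $j$ times gives
\begin{equation}\label{eq:iterate}
p(H_s,\delta D_s^{-j})\le(4^s\omega)^{-kj}p(H_s,\delta)+2\omega^{-k}H_s^{-m},
\end{equation}
outside an event of probability at most $j\omega^{-2}$.
\par
We first use a smaller box, on which each step gains more.
Take
\[
s=\min\{\log H,\lceil2\gamma^{-1}\log n\rceil\},\qquad
j_1=\Big\lceil\frac{m\log H_s}{2sk}\Big\rceil,\qquad
\delta_1=H_sD_s^{-j_1}.
\]
Then \eqref{eq:iterate} gives $p(H_s,\delta_1)\le2H_s^{-m}$.
By parts (b) and (c) of Lemma~\ref{lem:Q},
\[
p(H,\delta_1)\le Q(H_s,\delta_1)\le3(5m)^kH_s^{-m}\le\omega^k2^{sm}H^{-m}.
\]
We next use the full box, that is, the pair $(H_0,D_0)$.
With $j_2=2+\lceil sm/(k\log\omega)\rceil$ and $\delta_2=\delta_1D_0^{-j_2}$, inequality \eqref{eq:iterate} gives
\[
p(H,\delta_2)\le3\omega^{-k}H^{-m}<H^{-m}/2.
\]
The number of steps is $j_1+j_2=O(m\log H)\le\omega$, so this holds with high probability.
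\par
Every $w\in\ZZ^m$ with $\|w\|\le R$ has $\|w\|_1\le H/2$, and therefore
$\Pr[\xi_H=w]=H^{-m}\prod_i(1-|w_i|/H)\ge H^{-m}/2$.
Consequently, no such $w\ne0$ satisfies $\|P_Mw\|\le\delta_2$.
\par
It remains to estimate $\delta_2$.
If $j_1>0$, then $s\ge2\gamma^{-1}\log n$, so $\log D_s\le2s(1+\gamma)$.
In all cases $s\le3\gamma^{-1}\log n$ and $\log D_0\le4\log n$.
Thus
\[
\log\frac H{\delta_2}=s+j_1\log D_s+j_2\log D_0
\le\frac mk\Big((1+\gamma)\log H+O(\gamma^{-1}\log n)\Big).
\]
Since $R\le H\le\omega R$, this proves \eqref{eq:dio}.
\end{proof}

\subsection{Remarks on arithmetic analysis}
\begin{itemize}
\item The exponent $m/k$ cannot be improved.
For every orthogonal projector $P$ of rank $k$ and every $R\ge\sqrt m$, Minkowski's convex body theorem gives an integer vector with $0<\|w\|\le R$ and $\|Pw\|\le R(R/\sqrt m)^{-m/k}$.
\item Nothing is assumed about the eigenvalues or eigenvectors of the population covariance.
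Its principal axes may be the coordinate axes.
\item If $J=I$ and $\sigma=1$, the case $i=j$ of \eqref{eq:spread} may be dropped for a feature $i$ with values in $\{0,1\}$.
Indeed, use $\tau(a)=aa\T$ in Lemma~\ref{lem:smooth}.
The remaining cases of \eqref{eq:spread} give a point $a$ with $a_i=0$ and $\phi(a)+\phi(a+e_i)\le2\eta/\kappa$.
Since $\tau(a+e_i)-\tau(a)=\frac12E_{ii}+\sum_{j\ne i}a_jE_{ij}$, we get $\sh(E_{ii})=O(K\eta)$, which suffices.
The case $i=j$ is not needed elsewhere.
\end{itemize}

\section{Privacy analysis}
\subsection{Privacy definitions}
If $B$ is a signed permutation matrix, then $B\T F$ is a PCA map of $XB$ and gives the same representation.
We therefore say that an analyst achieves \emph{exact reconstruction} if it outputs $XB$ for such a matrix $B$.
\par
For the opposite outcome we use $\varepsilon$-DR privacy \cite[Section~4.1]{source}, which measures the expected distance between a record and its reconstruction.
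We minimize over all reconstruction functions and take continuous data as the benchmark.
Let $\bar x$ be the sum of $x\sim\mu$ and an independent uniform vector in $[-\frac12,\frac12)^m$, and put
\[
\varepsilon(j)=\inf_{U,\psi}\EE\|\bar x-\psi(U\T\bar x)\|,
\]
where $U\in\RR^{m\times j}$ and $\psi$ is measurable.
This is the protection that every linear reduction to $j$ dimensions gives when there is no grid.
\par
If $\mu$ is $\sigma$-smooth, then
\begin{equation}\label{eq:eps}
\varepsilon(j)\ge\sigma/\sqrt m\qquad(j<m).
\end{equation}
To see this, choose $h\in\ker U\T$ with $\|h\|=4\sigma/\sqrt m$.
Then $\tv(\bar x+h,\bar x)\le\|h\|_1/(8\sigma)\le1/2$.
The points $v$ and $v+h$ receive the same estimate, so their errors sum to at least $\|h\|$.
Integrating against the minimum of the densities at $v$ and $v+h$ gives \eqref{eq:eps}.

\subsection{Attacking scenarios}
\begin{itemize}
\item \emph{Honest-but-curious analyst.}
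The analyst uses only $\widetilde X$ and the parameters $m,q,b,J$.
\item \emph{Collusion of the analyst with users.}
The attacker also knows $\mu$ and the map actually applied by the user.
It may use any randomness independent of that user, such as other users' data and a random anchor dataset.
\end{itemize}
Our attacks work in the first scenario, and our guarantee holds in the second.
Labels are not part of either view.

\subsection{Reconstruction by the honest-but-curious analyst}
Algorithm~\ref{alg} first finds the short integer relations among the records.
These determine the column space of $X$.
It then uses the fact that the map is a PCA map to select the right basis of that space.

\begin{algorithm}[h]
\caption{Exact reconstruction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\widetilde X$, $m$, $q$, $b$, $J$.
\STATE Put $\delta=\sqrt k\,q2^{-b}$ and find $\mathcal Z=\{z\in\ZZ^n:\|z\|_1\le\omega,\ \|\widetilde X\T z\|\le\omega\delta\}$.
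\STATE Return any $X'\in\{-q,\dots,q\}^{n\times m}$ whose columns are orthogonal to $\mathcal Z$ and which has $\widetilde X$ as a $b$-bit representation under one of its PCA maps $F'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:relations}
With high probability, both of the following hold.
\begin{itemize}
\item[(a)] For all $j$ and integers $1\le h\le q$, there is $z\in\ZZ^n$ with $X\T z=he_j$ and $\|z\|_1\le K^{O(1)}$.
\item[(b)] The space $\ker X\T$ is spanned by integer vectors with $\|z\|_1\le\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Read the records in order.
Keep a record if it is not a combination, with coefficients in $\{0,\pm1\}$, of those already kept.
The kept records have distinct subset sums, so their number $t$ satisfies $2^t\le(2tq+1)^m$.
Hence $t\le t_0=O(m\log(mq))$.
\par
Let $\beta_i$ be the $\mu$-measure of the points that are not such combinations after $i$ records.
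This sequence is nonincreasing, and $\sum_{i<n}\EE\beta_i=\EE t\le t_0$.
So $\EE\beta_n\le t_0/n$, and $\beta_n<\kappa/2$ with high probability.
For $1\le h\le\sigma$, condition \eqref{eq:spread} gives $\sum_a\min\{\mu(a),\mu(a+he_j)\}\ge\kappa>2\beta_n$.
Thus, for some $a$, both $a$ and $a+he_j$ are such combinations.
Subtracting them gives $he_j=X\T z$ with $\|z\|_1\le2t_0$.
Adding at most $\lceil q/\sigma\rceil$ of these vectors proves (a).
\par
For $1\le2^s\le q$, choose $z_{j,s}$ as in (a) with $X\T z_{j,s}=2^se_j$.
Write $x_{ij}=\sum_sc_{ijs}2^s$ with $c_{ijs}\in\{0,\pm1\}$.
The vectors $z_{j,s+1}-2z_{j,s}$ and $e_i-\sum_{j,s}c_{ijs}z_{j,s}$ lie in $\ker X\T$ and have $1$-norm at most $\omega$.
Modulo their span, $\RR^n$ is spanned by the $m$ vectors $z_{j,0}$.
Their span therefore has dimension at least $n-m$.
Since $X$ has rank $m$ by (a), this proves (b).
\end{proof}

\begin{theorem}\label{thm:attack}
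There is an absolute constant $C_2$ with the following property.
Let $0<\gamma\le1$, and suppose that
\begin{equation}\label{eq:above}
kb\ge(1+\gamma)m\ell+C_2\gamma^{-1}m\log n.
\end{equation}
Then, with high probability, Algorithm~\ref{alg} achieves exact reconstruction for every PCA map of $X$ and every $b$-bit representation.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemma~\ref{lem:relations} and of Theorem~\ref{thm:dio} with $R=q\omega^2$.
Every PCA map satisfies $\|F\T w\|=\|P_Sw\|$.
With $C_2=C_1+4$, conditions \eqref{eq:dio} and \eqref{eq:above} give
\begin{equation}\label{eq:zero}
w\in\ZZ^m,\quad\|w\|\le q\omega^2,\quad\|F\T w\|\le n^2\delta
\quad\Longrightarrow\quad w=0.
\end{equation}
Each row of $\widetilde X-XF$ has norm at most $\delta$.
If $z\in\mathcal Z$, then $w=X\T z$ satisfies $\|w\|\le\omega\sqrt m\,q$ and $\|F\T w\|\le2\omega\delta$, so $w=0$.
Conversely, $\mathcal Z$ contains all the vectors in Lemma~\ref{lem:relations}(b).
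Hence $\mathcal Z^\perp$ is the column space of $X$.
\par
The matrix $X$ is admissible in Step~2, and every admissible matrix has the form $X'=XB$.
Lemma~\ref{lem:relations}(a) gives integer matrices $Z$ and $Z_q$ with $Z\T X=I$ and $Z_q\T X=qI$, whose columns have $1$-norm $K^{O(1)}$.
Thus $B=Z\T X'$ is an integer matrix, and $B=q^{-1}Z_q\T X'$ has entries of size $K^{O(1)}$.
In particular, $\|Z\|\le\omega$ and $\|B\|^2+1\le\omega$.
\par
Put $Y=XF$ and $Y'=X'F'$.
Then $\|Y-Y'\|\le2\sqrt n\,\delta$, and
\begin{equation}\label{eq:first}
\|BF'-F\|=\|Z\T(Y'-Y)\|\le2\omega\sqrt n\,\delta.
\end{equation}
Put $\Lambda=Y\T JY$ and $\Lambda'={Y'}\T JY'$.
Since $F$ and $F'$ are PCA maps, we have $X\T JY=F\Lambda$ and ${X'}\T JY'=F'\Lambda'$.
Therefore
\[
(B\T F-F')\Lambda={X'}\T J(Y-Y')+F'(\Lambda'-\Lambda).
\]
The norms of $X'$, $Y$ and $Y'$ are at most $\sqrt{nm}\,q$, and the least eigenvalue of $\Lambda$ is $\lambda_k(S)\ge\gap(S)\ge q^2$.
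It follows that $\|B\T F-F'\|\le6n\sqrt m\,\delta$.
Combining this with \eqref{eq:first} gives
\[
\|(BB\T-I)F\|\le\|B\|\,\|B\T F-F'\|+\|BF'-F\|\le n^2\delta.
\]
The rows of $BB\T-I$ are integer vectors of norm at most $\omega$, so they vanish by \eqref{eq:zero}.
Thus $B$ is an orthogonal integer matrix, that is, a signed permutation matrix.
\end{proof}

\subsection{Reconstruction in polynomial time}\label{sec:poly}
Algorithm~\ref{alg} is an exhaustive search.
At a higher precision there is an efficient attack, which works under a deterministic condition.
We call $X$ \emph{irreducible} if $r=\operatorname{rank}S\ge k$ and the monic polynomial whose roots are the $r$ nonzero eigenvalues of $S$ is irreducible over $\mathbb Q$.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C_3$ with the following properties.
\begin{itemize}
\item[(a)] Let $X\in\{-q,\dots,q\}^{n\times m}$ be any irreducible matrix, with no assumption on $n$ or on a population.
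Suppose that $kb\ge C_3\min\{m,n\}^2\log(nmq)$.
From any rational $b$-bit representation, the analyst can compute $JXX\T J$ exactly, in time polynomial in $m$, $b$ and the input length.
\item[(b)] Under the assumptions of Section~\ref{sec:model}, $X$ is irreducible with high probability.
\end{itemize}
\end{theorem}
The matrix $JXX\T J$ determines all distances between the original $m$-dimensional records.
\begin{proof}
(a) Put $\rho=\min\{m,n\}$, $\Omega=(nmq)^\rho$, $X_0=nJX$ and $S_0=X_0\T X_0=n^2S$.
These two matrices have integer entries, and $\|S_0\|\le(nmq)^3$.
Let $V$ be the row space of $X_0$.
Let $v_1,\dots,v_r$ be an orthonormal eigenbasis of $S_0$ on $V$, with eigenvalues $\theta_1>\dots>\theta_r$.
For a nonzero $w\in V\cap\ZZ^m$, irreducibility implies that the integer vectors $w,S_0w,\dots,S_0^{r-1}w$ are independent.
They span a parallelepiped of volume at least $1$, so
\[
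1\le\prod_i|v_i\T w|\prod_{i<j}(\theta_i-\theta_j)\le\|F\T w\|^k\|w\|^{r-k}\|S_0\|^{r^2/2}.
\]
Hence
\begin{equation}\label{eq:liouville}
\|w\|\le\Omega^{O(1)}\quad\Longrightarrow\quad\|F\T w\|\ge\Omega^{-O(\rho/k)},
\end{equation}
whereas $2^{-b}\le\Omega^{-C_3\rho/k}$.
\par
We use the following subroutine.
Let $a_1,\dots,a_s\in V$, with $s\le\rho+1$, be unknown rational vectors whose norms and common denominator are at most $\Omega^{O(1)}$.
Suppose that they are either independent or satisfy a nontrivial integer relation with coefficients of size $\Omega^{O(1)}$.
Suppose also that we know rational vectors $\widetilde a_i$ within $\delta_0=2^{-b}\Omega^{O(1)}$ of $F\T a_i$.
Apply the LLL algorithm \cite{LLL} to the lattice
\[
\Big\{\Big(z,\ \delta_0^{-1}\sum_iz_i\widetilde a_i\Big):z\in\ZZ^s\Big\}.
\]
In polynomial time, it returns a nonzero vector at most $2^{(s-1)/2}$ times as long as a shortest one.
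If the $a_i$ are dependent, this vector has norm at most $\Omega^c$ for an absolute constant $c$.
Conversely, every lattice vector of norm at most $\Omega^c$ satisfies $\|F\T\sum_iz_ia_i\|\le2^{-b}\Omega^{O(1)}$.
After clearing denominators, \eqref{eq:liouville} gives $\sum_iz_ia_i=0$ if $C_3$ is large.
So we can decide whether the $a_i$ are dependent, and find a relation if they are.
\par
The matrix $nJ\widetilde X$ approximates $Y=X_0F$.
Apply the subroutine to the rows of $X_0$, adding one row at a time to a growing independent set.
Cramer's rule gives the required bound on the relations.
We obtain the indices of $r$ rows that form a basis $X_1$ of $V$, and the exact matrix $C$ with $X_0=CX_1$.
Here $\|C\|\le\Omega^{O(1)}$.
\par
It remains to find $G=X_1X_1\T$.
Since $F=X_0\T Y(Y\T Y)^{-1}$, we have
\[
(G^{-1}X_1)F=C\T Y(Y\T Y)^{-1}.
\]
The product of the $\theta_i$ is a positive integer, so $\|(Y\T Y)^{-1}\|\le\|S_0\|^{r-1}\le\Omega^3$.
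We can therefore compute the right side to within $2^{-b}\Omega^{O(1)}$.
The rows of $G^{-1}X_1$ form a basis of $V$, and their norms and common denominator $\det G$ are at most $\Omega^{O(1)}$.
Apply the subroutine to this basis together with the $i$-th row of $X_1$.
The relation is unique up to scaling, and it gives the $i$-th row of $G$, because $X_1=G(G^{-1}X_1)$.
Finally, $JXX\T J=n^{-2}CGC\T$.
\par
(b) Let $p$ be an odd prime.
We first show that at least a fraction $1/(4m)$ of the symmetric $m\times m$ matrices over $\mathbb F_p$ have an irreducible characteristic polynomial.
Let $\chi$ be monic and irreducible of degree $m$.
On the field $\mathbb F_p[t]/(\chi)$, multiplication by $t$ is self-adjoint for every form $\operatorname{Tr}(cxy)$.
The norm map is surjective, so we can choose $c$ to make the discriminant a nonzero square.
The form then has an orthonormal basis, which gives a symmetric matrix with characteristic polynomial $\chi$.
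The matrices commuting with it form a field of symmetric matrices, so its stabilizer in $O_m(\mathbb F_p)$ is $\{\pm I\}$.
There are at least $p^m/(2m)$ choices of $\chi$, and $|O_m(\mathbb F_p)|\ge p^{m(m-1)/2}$ by the standard order formulas.
This gives the fraction $1/(4m)$.
\par
By Lemma~\ref{lem:smooth}, it suffices to show that the integer matrix $n^2(S+N)$ has an irreducible characteristic polynomial with high probability.
Fix $S$.
There are at least $\omega^9$ odd primes $p\le\omega^{10}$ that do not divide $n$.
For two such primes $p\ne p'$, every class of $\mathcal L$ modulo $pp'$ has a representative of Frobenius norm at most $2m\omega^{20}$.
By \eqref{eq:shift}, the law of $n^2(S+N)$ modulo $pp'$ is within $O(\omega^{-24})$ of uniform.
The events of irreducibility modulo these primes thus have probabilities at least $1/(5m)$ and pairwise covariances $O(\omega^{-24})$.
By Chebyshev's inequality, the probability that none occurs is $O(m\omega^{-9}+m^2\omega^{-24})$.
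Irreducibility modulo one prime implies irreducibility over $\mathbb Q$.
\end{proof}

\subsection{Privacy against collusion of the analyst with users}
We now specify a release that restores the second layer.
The user rounds each entry of $F$ to a nearest multiple of $2^{-b}/n$ and obtains $\widehat F$.
It uses $\widehat F$ as its map, also for the anchor dataset, and sends
\begin{equation}\label{eq:release}
\widetilde X=X\widehat F+\Xi.
\end{equation}
The entries of $\Xi$ are uniform on $[-q2^{-b-1},q2^{-b-1}]$, independently of each other and of $(X,F)$.
This is a $b$-bit representation, and any further rounding can only help.

\begin{theorem}\label{thm:safe}
There is an absolute constant $C_4$ with the following property.
Let $\mu$ be $\sigma$-smooth, and let \eqref{eq:n} hold with $\kappa=1/2$.
Let $0<\alpha<1$, and suppose that
\[
kb\le(1-\alpha)m\ell,\qquad
s:=\Big\lfloor\frac{C_4m}{\alpha}\sqrt{\frac{\log n}{\ell}}\Big\rfloor<m-k.
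\]
For every attack that computes estimates $\widehat x_1,\dots,\widehat x_n$ from $\widehat F$ and \eqref{eq:release}, with high probability
\[
\frac1n\sum_{i=1}^n\|x_i-\widehat x_i\|\ge(1-n^{-1/10})\,\varepsilon(k+s).
\]
\end{theorem}
\begin{proof}
Take $C_4=2(C_1+2)$ and $\gamma=\sqrt{(\log n)/\ell}$.
Since $s<m$, we have $\gamma<\alpha/C_4$.
In particular, $\log n\le\alpha\ell/2$ and $n\le q$.
We may assume that the attack is deterministic and that its estimates lie in $[-q,q]^m$.
\par
First, we find many short integer vectors that the release cannot detect.
Call $f\in\RR^{m\times k}$ \emph{good} if there are independent $y_1,\dots,y_{m-s}\in\ZZ^m$ with
\begin{equation}\label{eq:good}
\|y_i\|\le q/n,\qquad\|f\T y_i\|\le2^{1-b}q/n.
\end{equation}
Define $R$ by $R^{1+\gamma}n^{C_1/\gamma}=2^{kb/m}$, so $R\le q^{1-\alpha}$.
Consider the norm $\max\{\|y\|,2^b\|F\T y\|\}$.
With high probability, every nonzero integer vector has norm greater than $R$.
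This is Theorem~\ref{thm:dio} if $R\ge1$ and is trivial otherwise.
The unit ball has volume at least $2^mm^{-m/2}2^{-kb}$.
By Minkowski's second theorem \cite{Cassels}, the product of this volume and the $m$ successive minima of $\ZZ^m$ is at most $2^m$.
If $s'$ of the minima exceed $q/n$, it follows that
\[
\Big(\frac q{nR}\Big)^{s'}\le\frac{m^{m/2}2^{kb}}{R^m}=m^{m/2}R^{\gamma m}n^{C_1m/\gamma}.
\]
Taking logarithms gives $s'\alpha\ell/2\le(C_1+2)m\gamma\ell$, so $s'\le s$.
Since $\|F-\widehat F\|\le2^{-b}$, the matrix $\widehat F$ is good with high probability.
\par
Next, fix a good matrix $f$ and consider one record $x\sim\mu$ with an independent noise row $\zeta$.
We claim that every measurable $\psi$ with values in $[-q,q]^m$ satisfies
\begin{equation}\label{eq:single}
\EE\|x-\psi(f\T x+\zeta)\|\ge\varepsilon(k+s)-q\omega^2/n.
\end{equation}
Let $V$ be the span of the vectors in \eqref{eq:good}.
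Choose a fundamental domain $\mathcal D_1$ of $\ZZ^m\cap V$ inside the parallelepiped that they span.
The projection of $\ZZ^m$ onto $V^\perp$ is a lattice, and it has a fundamental domain $\mathcal D_2$ inside the ball of radius $\sqrt m$.
Then $\mathcal D=\mathcal D_1+\mathcal D_2$ is a fundamental domain of $\ZZ^m$ inside the ball of radius $2mq/n$.
Write
\[
\bar x=x^*+d_1+d_2,\qquad x^*\in\ZZ^m,\quad d_1\in\mathcal D_1,\quad d_2\in\mathcal D_2.
\]
We make three replacements in the left side of \eqref{eq:single}.
\begin{itemize}
\item Replace $x$ by $x^*$.
We have $\Pr[x^*=a]=\int_{\mathcal D}\mu(a+[h])\,dh$, where $[h]$ is the nearest integer vector.
Smoothness gives $\tv(x^*,x)\le\sup_{h\in\mathcal D}\|[h]\|_1/(8\sigma)\le\omega/n$.
\item Replace the observation $f\T x^*+\zeta$ by $f\T(\bar x-d_2)+\zeta$.
Given $\bar x$, this changes its law by at most $\|f\T d_1\|_1/(q2^{-b})\le2m\sqrt k/n$ in total variation.
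\item Replace the target $x^*$ by $\bar x$.
This moves it by at most $2mq/n$.
\end{itemize}
All losses are $O(\sqrt m\,q)$, so the expectation changes by at most $q\omega^2/n$.
The vector $d_2$ depends only on the projection of $\bar x$ onto $V^\perp$.
Thus, for fixed $\zeta$, the resulting estimate depends on only $k+s$ linear functions of $\bar x$.
This proves \eqref{eq:single}.
\par
Finally, we deal with the dependence of $\widehat F$ on $X$.
For a fixed good $f$, run the attack on $(f,Xf+\Xi)$.
Given the observed rows, the records are independent.
The conditional mean of the $i$-th loss is at least
\[
\beta_i=\min_{c\in[-q,q]^m}\EE\big[\|x_i-c\|\ \big|\ f\T x_i+\zeta_i\big].
\]
The $\beta_i$ are independent, and their mean is at least the right side of \eqref{eq:single}.
The losses and the $\beta_i$ lie in $[0,2\sqrt m\,q]$.
Apply Hoeffding's inequality to the losses, conditionally on the observations, and then to the $\beta_i$.
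Except with probability $2e^{-2\sqrt n}$, the average loss is at least
\[
\varepsilon(k+s)-q\omega^2/n-4\sqrt m\,qn^{-1/4}\ge(1-n^{-1/10})\,\varepsilon(k+s),
\]
where we used \eqref{eq:eps}.
The matrix $\widehat F$ has at most $(3n2^b)^{mk}\le2^\omega$ possible values.
A union bound over the good ones completes the proof.
\end{proof}

\subsection{Remarks on privacy analysis}
Consider smooth populations with $\log n=o(\ell)$, and let $k/m$ stay bounded away from $1$.
For the same release \eqref{eq:release} and any fixed $0<\alpha<1$, Theorems~\ref{thm:attack} and \ref{thm:safe} give the following picture.
\begin{itemize}
\item If $b\ge(1+\alpha)m\ell/k$, every record is recovered although the map is secret.
\item If $b\le(1-\alpha)m\ell/k$, the data keep the $\varepsilon$-DR privacy of a reduction to $k+o(m)$ dimensions although the map is known.
When $\ell>(C_4m/\alpha)^2\log n$, no dimension is lost.
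\end{itemize}
To first order, the secrecy of the map does not move the threshold.
The distance from a record to its pseudo-inverse reconstruction, which is evaluated in \cite{source}, does not detect this transition.
\par
Two simple modifications do not stop the attack.
Shuffling the rows only shuffles the output.
If $F$ is replaced by $FE$ for a secret invertible $E$ with $\|E^{-1}\|\le n$, then \eqref{eq:zero} shows that Step~1 still finds the column space of $X$.
Any $m$ known, linearly independent rows then determine all the others.
\par
The results have limits.
The constants are large, and we report no numerical experiments.
In particular, we make no claim about the MNIST experiment of \cite{source} in double precision.
For bounded $q$, Theorem~\ref{thm:attack} needs $O(m\log n)$ bits per record, but Theorem~\ref{thm:safe} does not apply and the exact threshold remains open.
Theorem~\ref{thm:safe} bounds the average reconstruction error from the representation.
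It gives neither differential privacy nor a bound on what the labels reveal.

\section{Conclusions}
We studied the two privacy layers of collaborative data analysis with local PCA, for data on a grid.
\par
The arithmetic analysis gave a Diophantine bound with the optimal exponent for the principal subspace of a random dataset.
\par
The privacy analysis turned this bound into a threshold at $kb=m\ell$, which is sharp when $\log n=o(\ell)$.
Above it, the analyst alone reconstructs the data exactly.
Below it, dimensionality reduction protects against every reconstruction attack, even under collusion.
The precision of the intermediate representation should therefore be chosen as a privacy parameter, together with its dimension.
\par
Three questions remain: the exact threshold for small alphabets, the threshold when $n$ is comparable to $m$, and whether efficient reconstruction is possible between the precisions of Theorems~\ref{thm:attack} and \ref{thm:poly}.

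\end{document}
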